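# Distributed Averaging with Longer Node Memory: The Exact Three-Tap Optimum and the Order of the Best Rate for Every Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed averaging, the nodes of a network compute the mean of their initial values through repeated exchanges with their neighbors. Oreshkin, Coates and Rabbat optimized an update with two memory taps and showed that it turns a spectral gap Ψ into a gap of at least √Ψ. We determine what more taps achieve for a given symmetric weight matrix with known spectrum. The updates considered are linear, time-invariant and identical at all nodes. They broadcast one scalar per iteration and may reuse past values and past neighborhood sums. For three taps we find the exact optimal rate and explicit optimal coefficients. For every number k of taps, odd or even, we determine the optimal gap up to a factor depending only on k, in terms of the ratios of consecutive Laplacian eigenvalues. For example, with equal edge weights and fixed k, two equal cliques joined by an edge have optimal asymptotic convergence time Θ(N^{2/k}), where N is the number of nodes. On chains and square grids the two-tap order cannot be improved.

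**Index Terms.** Average consensus, node memory, convergence rate, stable polynomials.

## I. Introduction

Average consensus is a basic step in decentralized estimation and control. Its simplest solution is the recursion $\mathbf x(t+1)=\mathbf W\mathbf x(t)$, where $\mathbf W$ is supported on the links of the network [2]. When the spectral gap Ψ of $\mathbf W$ is small, a constant reduction of the error takes on the order of $1/\Psi$ iterations.

Oreshkin, Coates and Rabbat [1] mixed this update with a prediction formed from each node's current and previous values. They found the best mixing parameter and proved that the resulting spectral radius is at most $1-\sqrt\Psi$. This paper carries both results further: the exact optimization to three taps, and the rate estimate, with a matching converse, to any number of taps. As in [1], the current value counts as a tap.

### A. Related Work

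Two-tap acceleration is a form of the heavy-ball method [3], [4]. If κ is the ratio of the extreme nonzero eigenvalues of $\mathbf I-\mathbf W$, the best two-tap rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. More memory does not help when only an interval containing these eigenvalues is known [5]–[7].

For a given spectrum, Yi, Chai and Zhang [6] proved that a third tap is useless if nodes store only their own values. Numerical examples in [5], [6] show that a fourth can help. The closest work is that of Dai, Yi and Chai [7], who also store past neighborhood sums. They solve the two-tap problem and give a faster three-tap design for stars, leaving general graphs and longer memories unsolved. In quadratic optimization, Arjevani, Shalev-Shwartz and Shamir [8] proved a lower bound of order $\kappa^{1/k}$ on the time of stationary $k$-step methods. They also gave a three-step scheme of order $\kappa^{1/3}$ for spectra with a sufficiently large gap.

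Time-varying gains and history-based decoding can be faster and can even terminate [9], [10]. They lie outside the class studied here.

Our proofs borrow several tools. The Schwarz–Pick argument for an interval of gains comes from robust control [11]. Routh's test after a bilinear substitution is used in [6], [7]. Optimal designs with zeros on the stability boundary also occur in the Belgian chocolate problem [12], [13]. The coefficient tests for stability are from [14]–[16].

### B. Summary of Contributions

For symmetric $\mathbf W$ and the algorithms of Section II, we prove the following.

- Theorem 1 gives the exact three-tap optimum for every spectrum. It depends on κ and one further number ω, and it beats two taps exactly when $\omega>\sqrt\kappa$.
- Theorem 2 gives the optimal gap for every spectrum and every $k$, up to a factor depending only on $k$, with an explicit design.
- Theorem 3 identifies the networks on which fixed memory beats the square-root law by an unbounded factor.

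### C. Paper Organization

Section II defines the algorithms. Section III states the results and Section IV evaluates them on examples. Section V contains the proofs and Section VI concludes.

## II. Problem Formulation

Let $\mathbf W\in\mathbb R^{N\times N}$ be symmetric, with $\mathbf W\mathbf 1=\mathbf 1$ and $\rho(\mathbf W-\mathbf J)=1-\Psi<1$, where $\mathbf J=\mathbf 1\mathbf 1^T/N$. Let $0<\mu_1<\dots<\mu_n$ be the distinct nonzero eigenvalues of $\mathbf L=\mathbf I-\mathbf W$. We assume $n\ge2$, since one step suffices otherwise. Put

$$\kappa=\mu_n/\mu_1,\qquad \gamma_j=\log(\mu_{j+1}/\mu_j),\qquad g=\max_j\,\mu_{j+1}/\mu_j .$$

We call $[\mu_j,\mu_{j+1}]$ the $j$th *gap* of the spectrum.

A *$k$-tap algorithm* has real coefficients $a_l,b_l$ with $\sum_l a_l=1$ and performs

$$\mathbf x(t+1)=\sum_{l=0}^{k-1}(a_l\mathbf I-b_l\mathbf L)\,\mathbf x(t-l),\qquad \mathbf x(-l)=\mathbf x(0). \tag{1}$$

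Old neighborhood sums are read from memory, so each node broadcasts one scalar per iteration. This is the recursion of [7], with no sign restriction on the coefficients. The algorithm of [1] has $k=2$ and $b_1=0$.

The eigenvalue μ contributes the characteristic polynomial

$$\chi_\mu(z)=z^k-\sum_{l=0}^{k-1}(a_l-b_l\mu)z^{k-1-l}.$$

Algorithms therefore correspond to families of real monic polynomials of degree $k$ that are affine in μ and satisfy $\chi_0(1)=0$.

The *rate* ρ is the largest modulus of a zero of $\chi_0(z)/(z-1),\chi_{\mu_1},\dots,\chi_{\mu_n}$. This is the spectral radius minimized in [1]. Let $\rho_k$ be its infimum over $k$-tap algorithms. Our converse bounds do not use the zeros of $\chi_0(z)/(z-1)$, so the results also hold if these are ignored, as in [7].

The rate controls the error at finite times as well.

**Proposition 1.** *If (1) has rate $\rho<1$, then for all $t\ge1$,*

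$$\|\mathbf x(t)-\mathbf J\mathbf x(0)\|_2\le(2t+2k)^{k-1}\rho^t\,\|\mathbf x(0)-\mathbf J\mathbf x(0)\|_2 .$$

Our benchmark is $\rho_2=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Since $\kappa\le(2-\Psi)/\Psi$, it satisfies $\rho_2\le1-\sqrt\Psi$.

## III. Main Results

### A. Optimal Three-Tap Parameters

For $\mu_1\le\mu'<\mu''\le\mu_n$, define

$$p=\sqrt{\frac{\mu'-\mu_1}{\mu''-\mu_1}},\quad v=\sqrt{\frac{\mu'}{\mu''}},\quad w=\sqrt{\frac{\mu_n-\mu''}{\mu_n-\mu'}},\quad \omega(\mu',\mu'')=\Big(\frac{1+pvw}{v+pw}\Big)^2. \tag{2}$$

Let $\omega=\max_j\omega(\mu_j,\mu_{j+1})$. Then $1<\omega\le g\le\kappa$.

**Theorem 1 (Optimal three-tap algorithm).** *In the setting of Section II, $\rho_3=(\tau^\star-1)/(\tau^\star+1)$, and this rate is attained. If $\omega\le\sqrt\kappa$, then $\tau^\star=\sqrt\kappa$. Otherwise $\tau^\star$ is the unique solution in $(1,\sqrt\kappa)$ of*

$$\tau^{3/2}=\sqrt\omega+(\tau-1)\sqrt{\frac{(\tau+1)(\kappa-\omega)}{\kappa-1}} . \tag{3}$$

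In the first case the heavy-ball method is optimal. In the second, take $\mu',\mu'',p,v,w$ from a gap that attains ω, and set

$$r=\frac{\tau^\star-1}{\tau^\star+1},\qquad S=\sqrt{\frac{1-r}2},\qquad C=\sqrt{\frac{1+r}2},$$

$$\alpha_1=v-pC,\quad \alpha_2=vC-p,\quad \beta_1=S^2(S-vw),\quad \beta_2=S^2(1-vwS),$$

$$P_1=\alpha_2s+p\beta_2,\quad P_2=\alpha_1s^2+pSC\beta_1,\quad Q_1=w\alpha_1s+\beta_1,\quad Q_2=w\alpha_2s^2+SC\beta_2 .$$

Optimal coefficients are then read from

$$\chi_\mu(z)=\frac{(z+r)^3}{H_\mu(C^2)}\,H_\mu\Big(C^2\,\frac{z-r}{z+r}\Big),\qquad H_\mu=(\mu''-\mu)P_1P_2+(\mu-\mu')Q_1Q_2 . \tag{4}$$

This design uses only $\mu_1,\mu',\mu'',\mu_n$. Its rate is at most $r$ for every spectrum in $[\mu_1,\mu']\cup[\mu'',\mu_n]$.

### B. Convergence Rate Analysis

With more taps, the memory must be shared among the gaps. A *$k$-schedule* consists of integers $1=i_1\le i_2\le\dots\le i_n=k$ and numbers $\xi_j,\zeta_j\ge0$ such that

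$$o_j\xi_j+e_j\zeta_j\ge\gamma_j\qquad(1\le j<n). \tag{5}$$

Here $o_j$ and $e_j$ count the odd and even integers in $[i_j,i_{j+1}]$. The *cost* of the schedule is $\max(\sum_j\xi_j,\sum_j\zeta_j)$. Let $\Lambda_k$ be the least cost. For fixed $k$ it is the minimum of $O(n^{k-1})$ linear programs.

**Theorem 2 (Convergence rate).** *In the setting of Section II, for every $k\ge1$,*

$$\frac{e^{-\Lambda_k}}{6^{k+1}k^2}\;\le\;1-\rho_k\;\le\;2^{k+2}k^2\,e^{-\Lambda_k}.$$

The constants do not depend on $N$, $n$ or $\mathbf W$. The exponent behaves differently for even and odd $k$.

**Proposition 2.** *The sequence $\Lambda_k$ is nonincreasing, and for $m\ge1$,*

$$\Lambda_{2m}=\frac12\min\Big\{\sum_j\frac{\gamma_j}{m_j}:\ m_j\in\{1,2,\dots\},\ \sum_j(m_j-1)=m-1\Big\}. \tag{6}$$

*The number $\Lambda_{2m+1}$ is the smaller of $\Lambda_{2m}$ and the least cost of a $(2m+1)$-schedule with every $i_j$ odd. In particular,*

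$$e^{\Lambda_2}=\kappa^{1/2},\qquad e^{\Lambda_3}=\min\{\kappa^{1/2},(\kappa^2/g)^{1/3}\},\qquad e^{\Lambda_4}=\kappa^{1/2}g^{-1/4}.$$

### C. Processing Gain Analysis

We measure the gain over the best two-tap algorithm by $\mathcal G_k=(1-\rho_k)/(1-\rho_2)$. The symbols $\lesssim$ and $\asymp$ hide factors depending only on $k$.

**Theorem 3 (Gain).** *In the setting of Section II:*

*(a) $\mathcal G_3\asymp\max\{1,(g/\sqrt\kappa)^{1/3}\}$.*

*(b) For $k\ge4$, $\;g^{1/4}\lesssim\mathcal G_k\lesssim g^{(k-1)/8}$.*

*(c) For $k\ge1$, $\;(g/\kappa)\,\kappa^{-1/k}\lesssim1-\rho_k\lesssim\kappa^{-1/k}$.*

For fixed $k\ge4$, the gain is therefore unbounded along a family of networks exactly when $g$ is. The upper bound in (c) is known [8]. The lower bound shows that its order is attained, for every $k$, whenever $\kappa/g$ is bounded.

## IV. Numerical Examples and Discussion

The graphs in this section have equal edge weights, whose common value does not affect $\rho_k$.

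The eigenvalues of a chain are proportional to $\sin^2(\pi j/2N)$, so $g\le4$. Those of a square grid are sums of two chain eigenvalues, so again $g\le4$. By Theorem 3, no fixed $k$ improves the orders $N$ and $\sqrt N$ of the gains over memoryless averaging found in [1].

For two cliques of size $\ell\ge3$ joined by an edge, the nonzero Laplacian eigenvalues are ℓ and the roots of $\mu^2-(\ell+2)\mu+2$. Hence $\kappa=\Theta(N^2)$ and $\kappa/g\le2$. Theorem 3(c) gives $1-\rho_k\asymp N^{-2/k}$, so every additional tap improves the exponent.

The table evaluates Theorem 1. No simulation is involved.

| Network or spectrum | κ | ω | $\rho_2$ | $\rho_3$ |
|---|---|---|---|---|
| Chain, $N=100$ | 4052 | 4.0 | 0.969 | 0.969 |
| Two cliques, $N=100$ | 1350 | 1299 | 0.947 | 0.852 |
| Star, $N=100$ | 100 | 100 | 0.818 | 0.645 |
| $\{0.0122,\,0.0182,\,0.9878\}$ | 81.0 | 54.3 | 0.800 | 0.722 |

The star value agrees with the design of [7]. The last design covers the whole set $[0.0122,0.0182]\cup\{0.9878\}$. For that set, [5] reports the rate 0.756 from a numerical search over four taps of a node's own values.

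## V. Proofs of Main Results and Discussion

A polynomial is *stable* if all its zeros have negative real part.

### A. Proof of Proposition 1: Error at Finite Times

Recursion (1) preserves the mean. At time $t$, the component of $\mathbf x(0)$ in the eigenspace of $\mu_j$ has been multiplied by $R(1)$, where $R$ is the remainder of $z^{t+k-1}$ modulo $\chi_{\mu_j}$. Write $R$ in Newton's form at the zeros of $\chi_{\mu_j}$. The divided difference of order $l$ is a sum of $\binom{t+k-1}{l}$ monomials of degree $t+k-1-l\ge t$ in those zeros. Thus

$$|R(1)|\le\sum_{l<k}\binom{t+k-1}{l}2^l\rho^t\le(2t+2k)^{k-1}\rho^t .$$

The eigenspaces are orthogonal, so the claim follows. ∎

### B. Proof of Theorem 1: Optimal Three-Tap Algorithm

Call $(p,v,w)$ *admissible* if $0\le p<v<1$ and $0\le w<1$. Define

$$\mathcal K(p,v,w)=\frac{(1-p^2)(1-v^2w^2)}{(v^2-p^2)(1-w^2)}>1 .$$

This is a cross ratio of $p^2,v^2,1,w^{-2}$, and it increases with $p$ and with $w$.

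**Lemma 1.** *Let $(p_i,v_i,w_i)$ be admissible and $\lambda_i\ge\mathcal K(p_i,v_i,w_i)$, for $i=1,2$. Then $p=p_1p_2$, $v=v_1v_2$, $w=w_1w_2$ satisfy*

$$1+pvw+\sqrt{(\lambda_1-1)(\lambda_2-1)}\,(p+vw)\le\sqrt{\lambda_1\lambda_2}\,(v+pw).$$

*Proof.* For any admissible triple and either sign,

$$(v\pm pw)^2-(p\pm vw)^2=(v^2-p^2)(1-w^2),$$
$$(1\pm pvw)^2-(p\pm vw)^2=(1-p^2)(1-v^2w^2).$$

Hence, for $\lambda\ge\mathcal K(p,v,w)$,

$$(1\pm pvw)^2+(\lambda-1)(p\pm vw)^2\le\lambda(v\pm pw)^2, \tag{7}$$

with equality when $\lambda=\mathcal K$. So the vector $\big(1\pm p_iv_iw_i,\ \sqrt{\lambda_i-1}\,(p_i\pm v_iw_i)\big)$ has length at most $\sqrt{\lambda_i}\,(v_i\pm p_iw_i)$. For each sign, apply the Cauchy–Schwarz inequality to the vectors for $i=1,2$. Averaging the two inequalities cancels the cross terms and gives the claim. ∎

**Preliminaries.** The triple (2) is admissible. The map $\mu\mapsto(\mu-\mu')/(\mu-\mu'')$ sends $\mu_1,0,\infty,\mu_n$ to $p^2,v^2,1,w^{-2}$, so $\mathcal K(p,v,w)=\kappa$. Equality in (7) gives

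$$\omega(\mu',\mu'')=\kappa-(\kappa-1)\,\eta(\mu',\mu'')^2,\qquad \eta(\mu',\mu''):=\frac{p+vw}{v+pw}\in[0,1). \tag{8}$$

Widening $[\mu',\mu'']$ does not increase $v$ or $pw$, so it does not decrease $\omega(\mu',\mu'')$.

Let $\eta=\sqrt{(\kappa-\omega)/(\kappa-1)}$, the value for a gap that attains ω. Equation (3) reads $\Xi(\tau)=\eta$, where

$$\Xi(\tau)=\frac{\tau^{3/2}-\sqrt\omega}{(\tau-1)\sqrt{\tau+1}} .$$

The derivative of Ξ has the sign of $\sqrt\omega(3\tau+1)-\sqrt\tau(\tau+3)$. So Ξ increases strictly on $(1,\omega]$, from $-\infty$ to $\sqrt{\omega/(\omega+1)}$.

Suppose $\omega>\sqrt\kappa$. At $\tau=\sqrt\kappa$, the right side of (3) equals $\sqrt\omega+\sqrt{\kappa-\omega}\sqrt{\tau-1}$. By Cauchy–Schwarz this is less than $\sqrt{\kappa\tau}=\tau^{3/2}$, because equality would require $\omega=\sqrt\kappa$. Thus $\Xi(\sqrt\kappa)>\eta$, and (3) has exactly one root in $(1,\sqrt\kappa)$.

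**Converse.** Consider a three-tap algorithm with $\rho<r<1$, and suppose that $\tau=(1+r)/(1-r)$ is less than $\sqrt\kappa$. We show that $\omega>\sqrt\kappa$ and $\tau\ge\tau^\star$. Letting $r\downarrow\rho$ then proves the lower bound on $\rho_3$.

*Step 1: locating an unstable interval.* Put $S=\sqrt{(1-r)/2}$, $C=\sqrt{(1+r)/2}$ and

$$H_\mu(s)=(C^2-s)^3\chi_\mu\Big(r\,\frac{C^2+s}{C^2-s}\Big)=\sum_{i=0}^3h_i(\mu)s^i .$$

Then $H_\mu(S^2)$ is proportional to μ, and $H_\mu(C^2)$ is a positive constant. Each $H_{\mu_j}$ is a stable cubic. So the affine functions $h_i$ are positive on $[\mu_1,\mu_n]$. By Routh's test, $D=h_1h_2-h_0h_3$, which has degree at most two in μ, is positive at every $\mu_j$.

Suppose $D\ge0$ throughout $[\mu_1,\mu_n]$. Then no convex combination of $H_{\mu_1}$ and $H_{\mu_n}$ vanishes in the open right half-plane. So $\sqrt{H_{\mu_1}/H_{\mu_n}}$ maps that half-plane into itself, and it sends $S^2,C^2$ to $\kappa^{-1/2},1$. The Schwarz–Pick lemma gives $\sqrt\kappa\le C^2/S^2=\tau$, a contradiction.

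Hence $D$ has zeros $\mu'<\mu''$ inside a single gap and is negative between them. Let $p,v,w,\omega',\eta'$ be the quantities (2) and (8) for this interval. Then $\omega'\le\omega$, so $\eta'\ge\eta$.

*Step 2: factorization.* A cubic with positive coefficients and $D=0$ equals $(h_2s^2+h_0)(1+h_1s/h_0)$. Therefore

$$G:=H_{\mu'}/H_{\mu''}=M_1(s)\,M_2(s^2),$$

where $M_1$ is the quotient of the linear factors and $M_2(s^2)$ is the quotient of the quadratic factors. Both $M_i$ are linear fractional with positive coefficients. Expanding $D$ gives

$$D\big((1-\theta)\mu'+\theta\mu''\big)=-\theta(1-\theta)\det M_1\det M_2 ,$$

so the two determinants are nonzero and have the same sign. Since $G(S^2)=v^2<1=G(C^2)$, both $M_i$ are increasing. The inequalities $h_0(\mu_1)>0$ and $h_3(\mu_n)>0$ say that $G(0)>p^2$ and $G(\infty)<w^{-2}$.

Rescale the factors so that $M_1(C^2)=M_2(C^4)=1$. Write the values of $M_i(s^i)$ at $s=0,S^2,\infty$ as $p_i^2,v_i^2,w_i^{-2}$. These triples are admissible, and invariance of the cross ratio gives $\mathcal K(p_i,v_i,w_i)=\tau^i$. Also $v_1v_2=v$, $p_1p_2>p$ and $w_1w_2>w$.

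Decrease $p_1$ and $w_1$ until the last two relations are equalities. This only decreases $\mathcal K(p_1,v_1,w_1)$. Lemma 1 now yields

$$\sqrt{\omega'}+\eta'\sqrt{(\lambda-1)(\tau^2-1)}\le\tau\sqrt\lambda\qquad\text{for every }\lambda\ge\tau. \tag{9}$$

*Step 3: choosing λ.* Note that $C^2=\tau/(\tau+1)$. If $\eta'\ge C$, define λ by $1-1/\lambda=\eta'^2(1-\tau^{-2})$. Then $\lambda\ge\tau$, and (9) becomes $\omega'\le\tau^2-(\tau^2-1)\eta'^2$. By (8) this says $(\kappa-\tau^2)(1-\eta'^2)\le0$, which is false. So $\eta\le\eta'<C$.

The function

$$\Gamma(y)=\sqrt{\kappa-(\kappa-1)y^2}+y(\tau-1)\sqrt{\tau+1}$$

is concave on $[0,1]$. Taking $\lambda=\tau$ in (9) gives $\Gamma(\eta')\le\tau^{3/2}$. On the other hand,

$$\kappa-(\kappa-1)C^2=1+\frac{\kappa-1}{\tau+1}>\tau, \tag{10}$$

so $\Gamma(C)>\tau^{3/2}$. Concavity forces $\Gamma(\eta)\le\tau^{3/2}$, that is, $\eta\le\Xi(\tau)$.

From $\eta<C$ and (10) we also get $\omega>\tau$. Hence $\eta\le\Xi(\tau)<\sqrt{\omega/(\omega+1)}$, which rearranges to $\omega>\sqrt\kappa$. Since Ξ is increasing on $(1,\omega]$, we conclude that $\tau\ge\tau^\star$.

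**Attainment.** If $\omega\le\sqrt\kappa$, take $r=\rho_2$ and $\chi_\mu=z\,[(z-1)(z-r^2)+(1-r)^2\mu z/\mu_1]$. For $\mu\in[\mu_1,\mu_n]$, the quadratic factor has both zeros on $|z|=r$. For $\mu=0$ its zeros are $1$ and $r^2$.

Now let $\omega>\sqrt\kappa$, and use the notation of (4). Since $\sqrt\omega>\sqrt{\tau^\star}=C/S$, equation (3) gives $\eta<C$, and so $\eta/\sqrt\omega<S$. These two inequalities say that $\alpha_2>w\alpha_1$ and $\beta_1>p\beta_2$. Directly from the definitions, $\alpha_1,\beta_2>0$, $\alpha_2<\alpha_1$ and $\beta_1<\beta_2$. Thus all four numbers are positive, and

$$\alpha_2\beta_1-pw\,\alpha_1\beta_2>0,\qquad \alpha_1\beta_2-pw\,\alpha_2\beta_1>0 .$$

So $M_1(s)=P_1/Q_1$ and $M_2(s^2)=P_2/Q_2$ define linear fractional maps with nonnegative coefficients and positive determinants. Let $G=P_1P_2/(Q_1Q_2)$.

Equation (3) is equivalent to $E=0$, where

$$E=(v+pw)C^3-(1+pvw)S^3-(p+vw)(C^2-S^2).$$

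Using $S^2+C^2=1$, expansion gives

$$P_2(S^2)=vS\,Q_1(S^2),\qquad S\,P_1(S^2)=v\,Q_2(S^2),$$
$$P_2(C^2)-C\,Q_1(C^2)=C\,P_1(C^2)-Q_2(C^2)=CE=0 .$$

Hence $G(S^2)=v^2$ and $G(C^2)=1$. So $H_0(S^2)=0$, and $H_\mu(C^2)$ is a positive constant. Thus (4) defines a three-tap algorithm.

For $s$ in the open first quadrant, $M_1(s)$ and $M_2(s^2)$ both lie in the open upper half-plane, so $G(s)$ is not a positive real. The same holds in the fourth quadrant by conjugation. On $(0,\infty)$, $G$ increases from $p^2$ to $w^{-2}$ with positive derivative.

None of $P_1,P_2,Q_1,Q_2$ vanishes in the open right half-plane. A zero of $H_\mu$ there therefore requires $\mu\ne\mu',\mu''$ and $G(s)=(\mu-\mu')/(\mu-\mu'')$. For $\mu\in[\mu_1,\mu')\cup(\mu'',\mu_n]$ this value lies in $(0,p^2]\cup[w^{-2},\infty)$, so there is no such zero. For $\mu=0$ the only one is the simple zero $S^2$, which corresponds to $z=1$. The half-plane corresponds to $|z|>r$, so the rate is at most $r$. ∎

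### C. Proof of Theorem 2: Convergence Rate

We use two published facts about a polynomial $\sum_{i=0}^dh_is^i$ with positive coefficients.

- If it is stable, then $h_ih_{i+1}\ge h_{i-1}h_{i+2}$ for $1\le i\le d-2$. The differences are minors of its Hurwitz matrix, which is totally nonnegative [14].
- If $h_ih_{i+1}\ge2.15\,h_{i-1}h_{i+2}$ for $1\le i\le d-2$, then it is stable [15], [16].

**Lemma 2.** *Let $H=\sum_{i=0}^dh_is^i$ be real, with $1\le d\le k$ and $h_d>0$. Write $q_i=h_{i-1}/h_i$.*

*(a) If all zeros satisfy $|1+s|\le1-\delta$ with $\delta>0$, then all $h_i>0$, $q_i\le q_{i+2}$, and $\delta/k\le q_i\le2k$.*

*(b) If $0<q_-\le q_i\le q_+$ and $q_{i+2}\ge9q_i$ for all $i$, then every zero satisfies $|1+s/(2kq_+)|\le1-q_-/(8k^2q_+)$.*

*Proof.* (a) Stability gives positivity, and the first fact gives $q_i\le q_{i+2}$. The zeros have real part at most $-\delta$, so $H$ is a nonnegative combination of the powers $(s+\delta)^l$, $l\le d$. The coefficients of each such power satisfy $h_{i-1}\ge(\delta/k)h_i$, and hence so do those of $H$. The zeros also satisfy $\operatorname{Re}(1/s)\le-1/2$, so the same argument for $s^dH(1/s)$ gives $q_i\le2k$.

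(b) Let $\epsilon=q_-/(2k)$ and $\sigma=2kq_+$. The $i$th coefficient of $H(s-\epsilon)$ is $\sum_l\binom{i+l}{l}h_{i+l}(-\epsilon)^l$. Each term is at most half the preceding one in modulus, so the sum lies in $[h_i/2,h_i]$. Since $9/4>2.15$, the shifted polynomial is stable. Thus every zero of $H$ has $\operatorname{Re}s<-\epsilon$.

The same argument for $s^dH(1/s)$ gives $\operatorname{Re}(1/s)<-1/\sigma$, that is, $|s|^2<-\sigma\operatorname{Re}s$. Hence $|1+s/\sigma|^2\le1+\operatorname{Re}s/\sigma\le1-\epsilon/\sigma$. Taking square roots proves the claim. ∎

**From an algorithm to a schedule.** Take an algorithm with rate $1-\delta<1$. Write $\chi_\mu(1+s)=\sum_ih_i(\mu)s^i$ and $q_i=h_{i-1}/h_i$. Lemma 2(a) applies at every $\mu_j$, so the affine functions $h_i$ are positive on $[\mu_1,\mu_n]$. Also $h_k=1$, and $h_0$ is proportional to μ.

We first cover the spectrum by intervals, on each of which one ratio $q_i$ grows almost linearly. Let $\ell_c(\mu)=(\mu-\mu_1)+c(\mu_n-\mu)$. For $0<c\le c'$, the quotient $\ell_c/\ell_{c'}$ is nondecreasing on $[\mu_1,\mu_n]$. We have $h_i\propto\ell_{c_i}$ with $c_i=h_i(\mu_1)/h_i(\mu_n)$, where $c_0=1/\kappa$ and $c_k=1$. Put

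$$\hat c_i=\min\{1,\max_{l\le i}c_l\},\qquad \vartheta_i=\frac{\hat c_i\mu_n-\mu_1}{1-\hat c_i},\qquad I_i=[\vartheta_{i-1},\vartheta_i].$$

Then $0=\vartheta_0\le\dots\le\vartheta_k=\infty$. The function $\ell_{\hat c_i}$ is proportional to $\mu+\vartheta_i$, or is constant when $\vartheta_i=\infty$.

If $\vartheta_{i-1}<\vartheta_i$, then $c_{i-1}\le\hat c_{i-1}<\hat c_i\le c_i$. So $q_i$ is $\ell_{\hat c_{i-1}}/\ell_{\hat c_i}$ times a positive nondecreasing function. For such $i$, the ratio $q_i$ is nondecreasing on $[\mu_1,\mu_n]$, and

$$\frac{q_i(\tilde\mu)}{q_i(\mu)}\ge\frac{\tilde\mu+\vartheta_{i-1}}{\mu+\vartheta_{i-1}}\cdot\frac{\mu+\vartheta_i}{\tilde\mu+\vartheta_i}\ge\frac{\tilde\mu}{4\mu}\qquad\text{for }\mu\le\tilde\mu\text{ in }I_i\cap[\mu_1,\mu_n]. \tag{11}$$

The second factor is read as 1 when $\vartheta_i=\infty$.

Measure lengths in $\log\mu$. Let $\xi_j$ be the greatest length of $I_i\cap[\mu_j,\mu_{j+1}]$ over odd $i$. Let $\zeta_j$ be the same over even $i$, with $\zeta_j=0$ if $k=1$. Put $i_1=1$, $i_n=k$, and $i_j=\min\{i:\vartheta_i\ge\mu_j\}$ for $1<j<n$. Only intervals with $i_j\le i\le i_{j+1}$ meet the $j$th gap in positive length. So (5) holds, and we have a schedule.

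For each $j$ with $\xi_j>0$, choose an odd index $i(j)$ attaining the maximum. These indices are nondecreasing in $j$. Group the gaps by the value of $i(j)$, which gives at most $(k+1)/2$ groups. For a group with index $i$, first gap $j'$ and last gap $j''$, inequality (11) and monotonicity give

$$\exp\sum_{j\text{ in the group}}\xi_j\le4\,\frac{q_i(\mu_{j''+1})}{q_i(\mu_{j'})}.$$

If the next group has index $\tilde\imath$ and first gap $\tilde\jmath$, then

$$q_i(\mu_{j''+1})\le q_i(\mu_{\tilde\jmath})\le q_{\tilde\imath}(\mu_{\tilde\jmath}),$$

by monotonicity and Lemma 2(a). The product over the groups therefore telescopes to

$$e^{\sum_j\xi_j}\le4^{(k+1)/2}\,\frac{2k}{\delta/k}=\frac{2^{k+2}k^2}{\delta}.$$

The even indices give the same bound for $\sum_j\zeta_j$. This proves the right-hand inequality of the theorem.

**From a schedule to an algorithm.** Take an optimal schedule, and decrease $\xi_j,\zeta_j$ until (5) holds with equality. Cut the $j$th gap into consecutive pieces labelled $i_j,\dots,i_{j+1}$. Give the odd pieces logarithmic length $\xi_j$ and the even pieces length $\zeta_j$. The pieces labelled $i$ join to form an interval $[t_{i-1},t_i]$, with $\mu_1=t_0\le\dots\le t_k=\mu_n$.

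Label $i$ occurs in the gaps $j_i^-\le j<j_i^+$, where both $j_i^-$ and $j_i^+$ are nondecreasing in $i$. Let $Z^{(i)}_j$ be $\sum_{l<j}\xi_l$ for odd $i$ and $\sum_{l<j}\zeta_l$ for even $i$. Define

$$f_i(\mu)=Z^{(i)}_{j_i^-}+\log\frac{t_i\max(\mu,t_{i-1})}{t_{i-1}\max(\mu,t_i)} .$$

The last term is the logarithmic length of the part of $[t_{i-1},t_i]$ below μ. Hence $f_i(\mu_j)=Z^{(i)}_{j^*}$, where $j^*$ is the point of $[j_i^-,j_i^+]$ nearest to $j$. It follows that

$$0\le f_i(\mu_j)\le\Lambda_k,\qquad f_i(\mu_j)\le f_{i+2}(\mu_j). \tag{12}$$

Set $\nu_k=1$ and $\nu_{i-1}=6^i\exp\big(Z^{(i)}_{j_i^-}\big)(t_i/t_{i-1})\,\nu_i$, and let

$$H_\mu(s)=\nu_0\mu+\sum_{i=1}^{k-1}\nu_i(\mu+t_i)s^i+\mu_ns^k .$$

For $\mu\in[\mu_1,\mu_n]$, the $i$th coefficient lies between $\nu_i\max(\mu,t_i)$ and twice that number. So $q_i$ is within a factor 2 of $6^ie^{f_i(\mu)}$. By (12), every $H_{\mu_j}$ satisfies the hypotheses of Lemma 2(b) with $q_-=3$ and $q_+=2\cdot6^ke^{\Lambda_k}$.

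The polynomial $H_0(s)/s$ has coefficients $\nu_it_i$ for $1\le i\le k$. Its ratios are exactly $6^ie^{f_i(\mu_1)}$ for $2\le i\le k$. So it satisfies the same hypotheses, or is constant if $k=1$.

With $\sigma=2kq_+$, define $\chi_\mu(z)=H_\mu(\sigma(z-1))/(\mu_n\sigma^k)$. This family is monic and affine in μ, and $\chi_0(1)=0$. By Lemma 2(b), its rate satisfies

$$1-\rho\ge\frac{3\,e^{-\Lambda_k}}{16k^26^k}\ge\frac{e^{-\Lambda_k}}{6^{k+1}k^2}.\qquad∎$$

### D. Proofs of Proposition 2 and Theorem 3: Gain

*Proof of Proposition 2.* Raising $i_n$ by one preserves (5), so $\Lambda_{k+1}\le\Lambda_k$.

Given a schedule, put $d_j=i_{j+1}-i_j$ and $m_j=\max(o_j,e_j)=\lfloor d_j/2\rfloor+1$. Then $\xi_j+\zeta_j\ge\gamma_j/m_j$, so the cost is at least $\frac12\sum_j\gamma_j/m_j$. If $k=2m$, then $\sum_j(m_j-1)\le m-1$. This proves "≥" in (6).

Conversely, given the $m_j$, let $j_0$ be the first index at which the partial sums of $\gamma_j/m_j$ reach half their total. Take $d_{j_0}=2m_{j_0}-1$, and $d_j=2m_j-2$ otherwise. Then $o_j=m_j$ for $j\le j_0$ and $e_j=m_j$ for $j\ge j_0$. Assign $\gamma_j/m_j$ to $\xi_j$ before $j_0$ and to $\zeta_j$ after $j_0$, and split it at $j_0$ so that the two totals agree. This proves (6), and with it the values of $\Lambda_2$ and $\Lambda_4$.

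If $k=2m+1$ and some $i_j$ is even, then at least two $d_j$ are odd. So $\sum_j(m_j-1)\le m-1$, and the cost is at least $\Lambda_{2m}$.

For $k=3$ with all $i_j$ odd, one gap $j$ has $(o_j,e_j)=(2,1)$ and the others have $(1,0)$. Then $2\sum_l\xi_l+\sum_l\zeta_l\ge2\log\kappa-\gamma_j$, so the cost is at least $(2\log\kappa-\gamma_j)/3$. This is below $\Lambda_2$ only if $2\gamma_j>\log\kappa$. In that case it is attained by $\xi_j=(2\gamma_j-\log\kappa)/3$ and $\zeta_j=(2\log\kappa-\gamma_j)/3$, with $(\xi_l,\zeta_l)=(\gamma_l,0)$ in the other gaps. ∎

*Proof of Theorem 3.* By Theorem 2, $\mathcal G_k\asymp e^{\Lambda_2-\Lambda_k}$. Part (a) follows from the value of $\Lambda_3$.

The lower bound in (b) follows from $\Lambda_k\le\Lambda_4$. For the upper bound take $m=\lceil k/2\rceil$. Since $1-1/m_j\le(m_j-1)/2$, formula (6) gives

$$\Lambda_2-\Lambda_k\le\Lambda_2-\Lambda_{2m}\le\tfrac{m-1}4\log g\le\tfrac{k-1}8\log g .$$

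For (c), summing (5) with $o_j\le\lceil k/2\rceil$ and $e_j\le\lfloor k/2\rfloor$ gives $k\Lambda_k\ge\log\kappa$. In the other direction, let the index jump from 1 to $k$ in a gap with ratio $g$. Take $\xi_j=\zeta_j=\gamma_j/k$ there and $\xi_j=\zeta_j=\gamma_j$ elsewhere. This gives $\Lambda_k\le\frac1k\log\kappa+\log(\kappa/g)$. ∎

## VI. Concluding Remarks

For symmetric weights and the algorithms (1), the two-tap rate depends only on the extreme eigenvalues, while longer memory exploits the gaps between them. A third tap uses one gap, and Theorem 1 gives its exact effect. For any fixed length, Theorem 2 reduces the order of the best rate to an allocation of taps among the gaps.

For $k\ge4$ our result is not exact, and its constants grow exponentially with $k$. The converse bounds also apply to nodes that store only their own past values, but our constructions need past neighborhood sums. Weight matrices with nonreal eigenvalues are not covered.
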